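# On the Limits of Adaptive Stepsizes for the Last Iterate of Shuffling Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz convex components, the last iterate of the proximal shuffling gradient method has error $O(GD/\sqrt K)$ after $K$ epochs, provided the stepsize is tuned to the horizon $K$, the initial distance $D$ and the Lipschitz constant $G$. Liu and Zhou (2024) also gave an adaptive stepsize that uses neither $K$ nor $D$, but its rate is only asymptotic and loses a power of $\log K$. We determine how far this result can be improved. No stepsize rule attains $O(GD/\sqrt K)$ at all horizons, even if it is adaptive, randomized, and given $G$ and $D$. The unavoidable loss is a factor $\Theta(\sqrt{\log\log K/\log\log\log K})$. If only a lower estimate $r$ of $D$ is given, the optimal loss for deterministic rules grows by an additive $\Theta(\sqrt{\log(D/r)})$. One rule attains both bounds in finite time, for every regularizer and every sequence of permutations. Finally, an unknown $G$, which costs nothing for one component, costs a polynomial factor for two or more, and we find this factor up to constants.

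## 1 Introduction

We consider the regularized convex finite sum
$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).$$
A shuffling gradient method visits the components in a permuted order during each of $K$ epochs, and usually returns its last iterate. Suppose the average Lipschitz constant of the components is at most $G$, and a minimizer lies within distance $D$ of the initial point. Liu and Zhou (2024, Theorem 4.7) proved that the last iterate has error $O(GD/\sqrt K)$ for arbitrary permutations, using the stepsize
$$\eta_k=\frac{D}{nG}\cdot\frac{K-k+1}{K^{3/2}}.$$

This formula has three inputs that may be unavailable. Their Theorem 4.9 dispenses with two of them, $K$ and $D$, by letting the stepsize depend on the trajectory. It leaves three issues open.

*The rate has an extra logarithm.* For predetermined schedules, a factor $\sqrt{\log K}$ is necessary when $K$ is unknown (Kornowski and Shamir, 2026). That lower bound does not cover stepsizes that react to the trajectory.

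*The rate is asymptotic.* It holds only after an instance-dependent number of epochs. Liu and Zhou ask for a finite-time bound that is linear in $D$.

*The constant $G$ is still required.* With one component, normalizing the subgradient removes this requirement. With several, the stepsize is fixed before most subgradients of the epoch have been seen.

These issues lead to the following question.

<p align="center"><i>If the stepsize may depend on everything observed so far, what is the best last-iterate rate of shuffling gradient methods when K, D or G is unknown?</i></p>

### 1.1 Our Contributions

We prove lower bounds against adaptive stepsize rules and construct rules that match them. Table 1 lists the results. Throughout,
$$\mathcal L(K)\triangleq\frac{t}{\log t}\quad\text{with }t=\max\{e,\log\log K\},$$
so $\mathcal L$ is nondecreasing and equals $\log\log K/\log\log\log K$ for large $K$.

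**Table 1.** Last-iterate rates in units of $GD$. For bounded domains, $D$ is the diameter. Our lower bounds use $\psi=0$, and our upper bounds hold for all permutations. When $K$ is unknown, a lower bound refers to guarantees valid at all horizons. In the last row, $G\in[g,\Gamma g]$ and $\Gamma\le K^{3/2}$.

| Unknown | Setting | Reference | Rate |
|---|---|---|---|
| $K$ | predetermined, bounded domain, $n=1$ | Kornowski and Shamir (2026) | $\Theta(\sqrt{\log K/K})$ |
| $K$ | adaptive, bounded domain | **Theorem 4.5** | $O(1/\sqrt K)$ |
| $K$ | adaptive | **Theorems 4.1, 4.3** | $\Theta(\sqrt{\mathcal L(K)/K})$ |
| $K,D$ | adaptive, asymptotic | Liu and Zhou (2024) | $O_\delta\big(\sqrt{\log^{1+\delta}K/K}\big)$ |
| $K,D$ | adaptive, deterministic | **Corollary 4.4** | $\Theta(\sqrt{(\log(D/r)+\mathcal L(K))/K})$ |
| $G$ | adaptive, $n=1$, $\psi=0$ | Zamani and Glineur (2023) | $\Theta(1/\sqrt K)$ |
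| $G$ | adaptive, $n\ge2$ | **Theorem 4.6** | $\Theta(K^{-1/2}+\sqrt\Gamma K^{-3/4})$ |

Section 6 describes what these results do not cover.

## 2 Related Work

**Shuffling methods for Lipschitz components.** The rate $O(1/\sqrt K)$ for incremental methods goes back to Nedić and Bertsekas (2001). Liu and Zhou (2024) obtained it for the last iterate, and Cai and Diakonikolas (2025) treated the incremental proximal method. Liu and Zhou (2025) showed that random permutations improve the dependence on $n$ for a variant with a proximal step after every component. Apart from Theorem 4.9 of Liu and Zhou (2024), these last-iterate results use predetermined stepsizes.

**Last iterate without a known horizon.** Shamir and Zhang (2013) proved the rate $O(\log K/\sqrt K)$ for the standard schedule, and Harvey et al. (2019) showed that it is tight. Jain et al. (2019) and Zamani and Glineur (2023) removed the logarithm when $K$ is known. The closest lower bound to ours is that of Kornowski and Shamir (2026). They showed that $\sqrt{\log K/K}$ is the optimal anytime rate for predetermined schedules, confirming a conjecture of Jain et al. Preobrazhenskaia et al. (2026) analyze the last iterate of one adaptive rule, AdaGrad-Norm. We know of no earlier result that rules out the anytime rate $O(1/\sqrt K)$ for all adaptive rules.

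**Parameter-free optimization.** DoG (Ivgi et al., 2023), D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2024) estimate $D$ along the trajectory. The gradient descent form of Prodigy loses a factor $\log K\sqrt{\log(D/r)}$ for a weighted average. The accompanying lower bound applies only when $K=O(\log(D/r))$. With restarts, the dependence on $D/r$ can be doubly logarithmic (Carmon and Hinder, 2022). Carmon and Hinder (2024), Attia and Koren (2024) and Khaled and Jin (2024) prove lower bounds on adaptivity that rely on stochastic noise. We measure adaptivity by a competitive ratio, as Carmon and Hinder do, but our oracles are exact.

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The norm is Euclidean, $v[i]$ is a coordinate of $v$, and $v_+$ is its positive part. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

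**Assumption 3.1.** The $f_i:\mathbb R^d\to\mathbb R$ are convex, $\psi$ is proper, closed and convex, and $F$ has a minimizer $x_*$ with $\|x_*-x_1\|\le D$.

**Assumption 3.2.** Each $f_i$ is $G_i$-Lipschitz for some $G_i\ge0$, and $\frac1n\sum_iG_i\le G$.

An instance includes a fixed selection $\nabla f_i(x)\in\partial f_i(x)$. We write $F_*=F(x_*)$ and $F_k=F(x_k)$.

## 4 Proximal Shuffling Gradient Method

> **Algorithm 1** (Liu and Zhou, 2024). Start from $x_1\in\operatorname{dom}\psi$. For $k=1,2,\dots$:
>
> 1. Choose $\eta_k>0$ and a permutation $\sigma_k$ of $[n]$. Set $x_k^1=x_k$.
> 2. For $i\in[n]$, set $x_k^{i+1}=x_k^i-\eta_k\nabla f_{\sigma_k^i}(x_k^i)$.
> 3. Set $x_{k+1}=\operatorname{argmin}_x\ n\psi(x)+\|x-x_k^{n+1}\|^2/(2\eta_k)$.

We work with $h_k\triangleq n\eta_k$. A **stepsize rule** is any measurable, possibly randomized, map from histories to stepsizes. The history before epoch $k$ consists of $\psi$ and of the values and selected subgradients of all components at all points visited so far, including $x_k$. In our lower bounds, the rule may also choose the permutations. In our upper bounds, they are arbitrary.

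For a given rule and a given $n$, let $\mathrm{Err}_K(G,D)$ be the supremum of $\mathbb E[F_{K+1}-F_*]$ over instances with $\psi=0$, in any dimension, that satisfy Assumptions 3.1 and 3.2. The instance is fixed before the rule draws its random bits.

### 4.1 Last-Iterate Convergence Rates

All proofs are in Appendix B.

#### 4.1.1 Unknown Horizon and Distance

**Theorem 4.1.** There are universal constants $c,K_0>0$ such that the following holds for every $n\ge1$ and every rule, even a randomized one that knows $G$ and $D$. For all $K\ge K_0$,
$$\max_{k\le K}\sqrt k\,\mathrm{Err}_k(G,D)\ge cGD\sqrt{\mathcal L(K)}.$$
Moreover, $\mathrm{Err}_K(G,D)\ge cGD\sqrt{\mathcal L(K)/K}$ for infinitely many $K$.

Theorem 4.1 is our main lower bound. For $n=1$, it says that no choice of stepsizes makes the unconstrained subgradient method anytime optimal. The obstacle lies in the form of the update, since other first-order methods do have an anytime last-iterate rate $O(GD/\sqrt K)$ (Nesterov and Shikhman, 2015).

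**Theorem 4.2.** Let $n\ge1$, $r>0$, $\rho>1$ and $K\ge\log\rho$. For every deterministic rule, there are $k\le K$ and $D\in[r,\rho r]$ with
$$\mathrm{Err}_k(G,D)>\frac{GD}{4}\sqrt{\frac{\log\rho}{k}}.$$

We next give a rule that matches both bounds. Let $M\triangleq\sqrt6G$. The basic subroutine shrinks the stepsize as the objective rises above its running minimum.

> **Algorithm 2: $\mathrm{Block}(m,R)$.** Starting at epoch $a$, run $m$ epochs with
> $$h_k=\frac{R}{M\sqrt m}-\frac{F_k-\min_{a\le j\le k}F_j}{2M^2}.$$

These stepsizes are positive by Lemma C.3. For a block $I$ that leads from $x_a$ to $x_b$, define
$$\theta_I\triangleq\frac{MR}{\sqrt m},\qquad S_I\triangleq\sum_{k=a}^{b-1}h_k,\qquad\Psi_I(u)\triangleq\|u-x_a\|^2-\|u-x_b\|^2+6R^2.$$
The function $\Psi_I$ is affine. Let $F_{\min}$ be the smallest $F_k$ seen so far, and define the polyhedron
$$\mathcal P\triangleq\{u:\ 2S_I(F_b-F_{\min})\le\Psi_I(u)\text{ for every finished block }I\},\tag{1}$$
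where $x_b$ is the endpoint of $I$.

> **Algorithm 3.** Input: $G$ and $r>0$. In phase $p=1,2,\dots$, let $y$ be the current iterate and set
> $$A=64\vee(\log p)^{1/5},\qquad R=r/p,\qquad z=\operatorname*{argmin}_{u\in\mathcal P}\ (A^2+1)\|u-x_1\|^2-\|u-y\|^2.$$
> Then repeat the following **test**.
>
> 1. Set $\hat D=r\vee\operatorname{dist}(x_1,\mathcal P)$ and $m=\lceil2^p(1\vee R/\hat D)^4\rceil$.
> 2. Run $\mathrm{Block}(m,R)$ twice. Call the blocks $I$ (from $x_a$ to $x_b$) and $I'$ (from $x_b$ to $x_c$).
> 3. The test **passes** if (P1) $F_b-F_c>96\theta_{I'}$ or (P2) $\Psi_{I'}(z)>320R(R\vee r)$. Otherwise, end the phase.
> 4. Replace $R$ by $2R\vee\big(r\wedge\sqrt{V(A^2)/12}\big)$, where
> $$V(\mu)\triangleq\min_{u\in\mathcal P}\ \mu\|u-z\|^2+\|u-y\|^2-\|u-x_c\|^2.$$

The quantity under the square root is positive by Lemma C.6.

**Theorem 4.3.** Let Assumptions 3.1 and 3.2 hold with $D\ge r$. For arbitrary permutations, Algorithm 3 satisfies
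$$F_{K+1}-F_*\le O\left(GD\sqrt{\frac{\log(D/r)+\mathcal L(K)}{K}}\right)$$
for every $K\ge c'\log(2D/r)$, where $c'$ is universal. If $\psi$ is zero or an indicator function, the bound holds for every $K\ge1$.

Algorithm 3 has the same inputs, $G$ and $r$, as the adaptive stepsize of Liu and Zhou. It has an explicit finite-time guarantee, and its loss in $K$ is exponentially smaller. Theorems 4.1–4.3 together answer their question.

**Corollary 4.4.** For $\rho\ge1$ and $K\ge K_0\vee\log\rho$,
$$\inf_{\text{deterministic rules}}\ \max_{k\le K}\ \sup_{D\in[r,\rho r]}\frac{\sqrt k\,\mathrm{Err}_k(G,D)}{GD}=\Theta\left(\sqrt{\log\rho+\mathcal L(K)}\right).$$
Algorithm 3 attains this order without knowing $\rho$ or $K$.

On a bounded domain, the loss disappears.

**Theorem 4.5.** Let Assumptions 3.1 and 3.2 hold, and let $\operatorname{dom}\psi$ have diameter at most $D$. For arbitrary permutations, running $\mathrm{Block}(2^p,D)$ for $p=0,1,\dots$ gives $F_{K+1}-F_*\le60GD/\sqrt K$ for every $K\ge1$.

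Bounded domains are the setting of Kornowski and Shamir (2026). Their factor $\sqrt{\log K}$ can therefore be removed entirely by monitoring function values.

#### 4.1.2 Unknown Lipschitz Constant

**Theorem 4.6.** Suppose the rule knows $K$, $D$ and an interval $[g,\Gamma g]$ containing $G$.

(i) If $n\ge2$, then for every rule, possibly randomized, some $G\in\{g,\Gamma g\}$ satisfies
$$\mathrm{Err}_K(G,D)\ge\frac{GD}{23}\left(1\wedge\frac{\sqrt\Gamma}{K^{3/4}}\right).$$

(ii) There is a rule that, under Assumptions 3.1 and 3.2 and for arbitrary permutations, satisfies
$$F_{K+1}-F_*\le13GD\left(\frac1{\sqrt K}\vee\frac{\sqrt\Gamma}{K^{3/4}}\right)\qquad\text{for every }G\in[g,\Gamma g].$$

Together with the classical bound $\Omega(GD/\sqrt K)$, the two parts match for $\Gamma\le K^{3/2}$. Uncertainty about $G$ is free up to $\Gamma=\sqrt K$. From $\Gamma=K^{3/2}$ on, no rule improves on the trivial error $GD$ by more than a constant factor.

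Liu and Zhou regard $G$ as the easier parameter to obtain. If it has to be learned from the trajectory, however, it is much more expensive than $D$. The cause is that one stepsize serves a whole epoch. For $n=1$ and $\psi=0$, the normalized steps of Zamani and Glineur (2023) are optimal with no knowledge of $G$.

## 5 Proof Idea

**Lower bound.** We start from the function $-\min_{i\le m}v[i]$ of Nemirovski and Yudin (1983). Each step raises the smallest coordinate. A rule with error $C/\sqrt k$ must raise the minimum to order $1/\sqrt m$ within $O(C^2m)$ epochs. Place $J=\Theta(C^2)$ thresholds below this target, separated by factors $\lambda=\Theta(C)$. Moving from one threshold to the next takes $m/2$ epochs, unless half of the coordinates have already passed the next one. So the rule must overshoot at some threshold.

At that threshold, we activate a larger set of fresh coordinates and repeat the argument. Each round moves the minimizer by some $\delta$ and the iterate by about $\lambda\delta$. The rounds are orthogonal, so the overshoots accumulate. After $O(\lambda^{2J})$ rounds, the iterate is at distance $\Omega(\lambda)$, while a minimizer still lies in the unit ball. A final piece of the objective prevents a timely return. The horizon is exponential in the number of rounds, up to a logarithm in the exponent, which gives $\log\log K=O(C^2\log C)$.

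**Upper bound.** Inside a block, the objective never exceeds its running minimum by more than $2\theta_I$. This protection costs only a constant fraction of the total stepsize. We prove that by integrating over level sets, in the manner of Gehring's lemma (1973).

It remains to control the drift away from $x_*$. Each phase starts with a small radius and enlarges it only when observed progress pays for the next test, much as wealth is used in coin betting (Orabona and Pál, 2016). Testing for sufficient decrease is an idea from level methods (Goffin and Kiwiel, 1999). Doubling the radius would take $\log p$ tests in phase $p$. The weight $A^2$ lets the iterate drift to distance $O(AD)$. In exchange, the radius grows by a power of $A$ in all but $O(\log A)$ of the tests below radius $r$. This saves the factor $\log\log\log K$.

## 6 Limitation

Our lower bounds concern the choice of stepsizes in Algorithm 1. They do not apply if one adds restarts or projections. The hard instances have dimension growing with the horizon and put all weight on one or two components. The optimal adaptive rates in fixed dimension, or for equal $G_i$ and large $n$, remain open. Theorem 4.2 covers only deterministic rules, and we do not treat the case where $G$ is unknown together with $K$ or $D$. Algorithm 3 evaluates $F$ once per epoch, solves small quadratic programs, and has large constants. Its purpose is to identify the optimal rate.

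## A Important Notations

All lower bounds use $x_1=0$ and $\psi=0$. Rescaling the variable and the objective lets us normalize one length and one Lipschitz constant to $1$. Runs on different functions are coupled by using the same random bits, so they agree as long as their histories agree.

For Theorems 4.1 and 4.2, we take $f_1=nf$ and $f_i=0$ for $i>1$. Whatever the permutation, an epoch is then the single step $x_{k+1}=x_k-h_k\nabla f(x_k)$.

For Theorem 4.1, points are pairs $x=(v,w)\in\mathbb R^N\times\mathbb R^N$. An **offset vector** $a$ has at most $N$ entries, the smallest of which is $0$. We associate the following objects with it.

- The **level** is $\ell_a(v)=\min_i(a[i]+v[i])$, where $i$ ranges over the indices of $a$.
- The **reference run** is the run on $-\ell_a$. Its selected subgradient is $(-e_i,0)$ for the smallest minimizing $i$. Along this run, $w=0$, and the coordinates of $v$ and the level are nondecreasing.
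- The distance needed to reach level $\gamma$ is $D_a(\gamma)=\big(\sum_i(\gamma-a[i])_+^2\big)^{1/2}$.

## B Proofs of the Theorems

The lemmas used here are proved in Appendix C.

### B.1 Unknown Horizon and Distance

**Proof of Theorem 4.1.** Let $G=D=1$ and fix an integer $C\ge1$. Set
$$\lambda=132C,\qquad J=1600C^2,\qquad\xi_j=\tfrac18\lambda^{j-J-1}\quad(j\in[J+1]),\qquad m_p=(2\lambda^J)^{2p},$$
$$K(C)=5184\,C^2\lambda^{2J}(2\lambda^J)^{16\lambda^{2J}},\qquad N=K(C)+1.$$
We will derive a contradiction from the hypothesis
$$\mathrm{Err}_k(1,1)\le C/\sqrt k\qquad\text{for all }C^2\le k\le K(C).\tag{2}$$

*Step 1: the offsets.* We build an offset vector in rounds, starting with $\alpha_1=0$. Round $p$ appends a set $I_p$ of $m_p$ new indices with offset $\alpha_p$, which gives a vector $a_p$. It then selects $\delta_p\in\{\xi_1,\dots,\xi_J\}$ as described in Step 2, and sets
$$\Delta_p=\delta_p/\sqrt{m_p},\qquad\alpha_{p+1}=\alpha_p+\Delta_p.$$
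We stop after the first round $Q$ with $\sum_{p\le Q}\delta_p^2\ge1/8$. Since $\delta_p\ge\lambda^{-J}/8$, we have $Q\le8\lambda^{2J}$, and fewer than $N$ indices are used.

We claim that in every round $p\le Q$,
$$D_{a_p}(\gamma)<1\qquad\text{whenever}\qquad0\le\gamma-\alpha_p\le\frac1{4\sqrt{m_p}}.\tag{3}$$
For $q<p$, we have $\frac1{4\sqrt{m_{q+1}}}\le\Delta_q\le\frac1{8\sqrt{m_q}}$. Downward induction on $q$ therefore gives $\gamma-\alpha_q\le2\Delta_q\le\frac1{4\sqrt{m_q}}$. Hence $D_{a_p}(\gamma)^2\le4\sum_{q<p}\delta_q^2+\frac1{16}<1$.

*Step 2: every round has an overshoot.* Let $T_p=400C^2m_p$ and $t_j=\xi_j/\sqrt{m_p}$. Apply Lemma C.4 to $a_p$ with
$$T=T_p,\qquad\beta=\alpha_p+t_{J+1},\qquad\gamma=\alpha_p+2t_{J+1}.$$
By (3), the resulting instance has a minimizer in the unit ball. Its error is at least $1/(8\sqrt{m_p})$ whenever the reference run has $\ell_{a_p}(v_{T_p+1})\le\beta$. By (2), its expected error is at most $1/(20\sqrt{m_p})$. So $\ell_{a_p}(v_{T_p+1})>\beta$ with probability at least $1/2$.

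Since $J=4T_p/m_p$, Lemma C.5 gives $\sum_{j\le J}\Pr(O_j)\ge J/4$. Choose $j$ with $\Pr(O_j)\ge1/4$, and set $\delta_p=\xi_j$ and $E_p=O_j$. This choice does not depend on the random bits. On $E_p$, the reference run of $a_p$ has an index $k\le T_p+1$ with
$$\ell_{a_p}(v_k)\le\alpha_{p+1},\qquad\sum_{i\in I_p}v_k[i]^2\ge\lambda^2\delta_p^2/2.\tag{4}$$
All later indices have offsets at least $\alpha_{p+1}$, and ties favor earlier indices. Thus the reference run of $a_Q$ agrees with that of $a_p$ through this $k$, with the same levels.

*Step 3: the overshoots accumulate.* The random variable
$$Z=\frac{\sum_{p\le Q}\delta_p^2\mathbf 1_{E_p}}{\sum_{p\le Q}\delta_p^2}$$
lies in $[0,1]$ and has mean at least $1/4$. Hence $\Pr(Z\ge1/8)\ge1/8$. On this event, let $k$ be the latest of the indices supplied by (4) for the events $E_p$ that occur. Coordinates never decrease, so the reference run of $a_Q$ satisfies
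$$k\le T_Q+1,\qquad\ell_{a_Q}(v_k)\le\alpha_{Q+1},\qquad\|v_k\|\ge\lambda/\sqrt{128}\ge11C.$$

Apply Lemma C.4 to $a_Q$ with
$$T=81C^2/\Delta_Q^2,\qquad\beta=\alpha_Q+\Delta_Q,\qquad\gamma=\alpha_Q+2\Delta_Q.$$
Here $T$ is an integer in $[T_Q,K(C)]$. By (3), the instance has a minimizer in the unit ball, and
$$D_{a_Q}(\gamma)+\Delta_Q\sqrt{T+1}\le1+10C\le11C.$$
Case (ii) of the lemma gives $\mathrm{Err}_T(1,1)\ge\Delta_Q/8>C/\sqrt T$, which contradicts (2).

*Step 4: the size of $K(C)$.* We have $\log\log K(C)=O(C^2\log(2C))$, so $\mathcal L(K(C))\le c_1C^2$ for a universal $c_1$. For each $C$, the failure of (2) gives some $k\ge C^2$ with $\mathrm{Err}_k(1,1)>\sqrt{\mathcal L(k)/(c_1k)}$. This proves the second claim. For the first, let $K\ge K(1)$ and take the largest $C$ with $K(C)\le K$. Then $\mathcal L(K)\le c_1(C+1)^2\le4c_1C^2$, and the claim again follows from the failure of (2). ∎

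**Proof of Theorem 4.2.** Let $G=r=1$, $C=\frac14\sqrt{\log\rho}$ and $\epsilon=2C/\sqrt K\le1/2$. Suppose that $\mathrm{Err}_k(1,D)\le CD/\sqrt k$ for all $k\le K$ and $D\in[1,\rho]$.

Run the rule on $\phi(s,w)=-\epsilon s+\frac12\max_iw[i]$ over $\mathbb R\times\mathbb R^{K+1}$, selecting the smallest maximizing index. Epoch $k$ increases $s$ by $\epsilon h_k$ and changes $w[k]$ from $0$ to $-h_k/2$. Put $D_k=1+2s_k$.

The function
$$\phi\vee(-\epsilon D_k)\vee(-w[k]-\epsilon D_k)$$
is $1$-Lipschitz and is minimized at $(D_k,0)$. It agrees with $\phi$ near $x_1,\dots,x_k$, and its error at $x_{k+1}$ is at least $h_k/2$. So, as long as $D_k\le\rho$, we have $h_k\le2CD_k/\sqrt k$ and
$$D_{k+1}\le D_k\big(1+4\epsilon C/\sqrt k\big).$$
By induction, $D_k\le\exp(8\epsilon C\sqrt K)=\rho$ for all $k\le K+1$.

Finally, take $D=D_{K+1}$. The function $\phi\vee(-\epsilon D)$ produces the same run, and its final error is $\epsilon(D-s_{K+1})>\epsilon D/2=CD/\sqrt K$. This is a contradiction. ∎

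**Proof of Theorem 4.3.** By Lemma C.7, every phase is finite. Put $\epsilon_p=M2^{-p/2}$. Since $\hat D\le D$, the blocks of a test of radius $R$ in phase $p$ have
$$\theta\le\epsilon_p\,(R\wedge D^2/R).\tag{5}$$

Consider the last test of phase $p$. Since (P1) fails, Lemma C.3(iv) shows that $\Psi_{I'}$ is $30R$-Lipschitz. Lemma C.7 gives $\|z-x_*\|\le4D$. Since (P2) also fails,
$$\Psi_{I'}(x_*)\le320R(R+D)+120RD.$$
Parts (ii) and (iii) of Lemma C.3, together with (5), give
$$F_c-F_*\le\frac{3\theta}{2R^2}\Psi_{I'}(x_*)\le480\,\theta+660\,\theta D/R\le1140\,\epsilon_pD.\tag{6}$$

Within a phase, the radius at least doubles from one test to the next. So the sum of $R\wedge D^2/R$ over its tests is at most $4D$. By (5) and Lemma C.3(i), every iterate of phase $p$ satisfies
$$F_k\le F(y)+16\,\epsilon_pD.\tag{7}$$

Suppose epoch $K$ belongs to a phase $p\ge2$. Inequality (6) for phase $p-1$ and inequality (7) for phase $p$ give
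$$F_{K+1}-F_*=O(GD\,2^{-p/2}).$$
Phase $p-1$ has at least $2^p$ epochs, so $p\le\log_2K$. For every phase $q\le p$, the value $A=64\vee(\log q)^{1/5}$ therefore satisfies $A^4+\log q/\log A=O(\mathcal L(K))$. Summing Lemma C.8 over these phases gives
$$K=O\big(2^p(\log(D/r)+\mathcal L(K))\big),$$
and the stated bound follows.

By Lemma C.8, the first phase has $O(\log(2D/r))$ epochs, which gives the threshold on $K$. If $\psi$ is zero or an indicator, then $F_1-F_*\le GD$. In that case, (7) bounds the error during the first phase by $O(GD)$, so the bound holds there too. ∎

**Proof of Theorem 4.5.** Let $\theta_p=MD2^{-p/2}$. Every block has $\Psi_I(x_*)\le7D^2$. By Lemma C.3, the error at the end of block $p$ is at most $10.5\,\theta_p$. Throughout the next block, it is at most $10.5\,\theta_p+2\theta_{p+1}\le12\,\theta_p$. For $2^{p+1}-1\le K<2^{p+2}-1$, this is at most $24MD/\sqrt K\le60GD/\sqrt K$. ∎

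### B.2 Unknown Lipschitz Constant

**Proof of Theorem 4.6(i).** Let $g=D=1$ and $\epsilon=1\wedge\sqrt\Gamma K^{-3/4}$. Take $f_1=f_2=\frac n2f$ and set the other components to zero. An epoch then consists of two subgradient steps on $f$, each with stepsize $h_k/2$.

Work in $\mathbb R\times\mathbb R^{2K}$ with points $(s,w)$. First run the rule on $-\epsilon s$, so that $s_{k+1}=s_k+\epsilon h_k$. If $\Pr(s_{K+1}\le1/2)\ge1/2$, then the expected error on $(-\epsilon s)\vee(-\epsilon)$ is at least $\epsilon/4$. This proves the claim with $G=1$.

Otherwise, for $t\in(0,1/2)$, define
$$f^t(s,w)=(-\epsilon s)\vee\big(\Gamma\omega(w)-\epsilon t\big),\qquad\omega(w)=\max\left\{-\frac{\langle\mathbf 1,w\rangle}{\sqrt{2K}},\ w[1],\dots,w[2K]\right\}.$$
The selected subgradient is the gradient of the first active affine piece. Since $\omega\ge0$, the function $f^t$ is minimized at $(t,0)$. It is $\Gamma$-Lipschitz.

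Suppose $s_k<t<s_k+\epsilon h_k/2$. The run on $f^t$ agrees with the first run through the first step of epoch $k$. The second step then sets every coordinate of $w$ to $\Gamma h_k/(2\sqrt{2K})$. Fewer than $2K$ steps remain, and each lowers at most one coordinate of $w$. So the final error is at least $\Gamma^2h_k/(2\sqrt{2K})$.

Let $l_k\le\epsilon h_k$ be the length of $(s_k,s_{k+1})\cap(0,1/2)$. On the event $s_{K+1}>1/2$, these lengths sum to $1/2$, so $\sum_kl_k^2\ge1/(4K)$. An independent uniform $t$ falls in $(s_k,s_k+l_k/2)$ with probability $l_k$. The error, averaged over $t$ and the random bits, is therefore at least
$$\frac12\cdot\frac{\Gamma^2}{2\epsilon\sqrt{2K}}\cdot\frac1{4K}\ge\frac{\Gamma\epsilon}{23}.$$
Some fixed $t$ has at least this expected error, which proves the claim with $G=\Gamma$. ∎

**Proof of Theorem 4.6(ii).** Let $\kappa=1\vee\sqrt\Gamma K^{-1/4}$ and $g_0=\kappa g$. With the observable quantities $\hat G_k$ of Lemma C.1, set
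$$v_k=g_0\vee\max_{j<k}\hat G_j,\qquad u_k=v_k\wedge g_0\sqrt K,\qquad h_k=\frac{D(K-k+1)}{u_kK^{3/2}}.$$
Put $\bar v=g_0\vee G$ and $\bar u=\bar v\wedge g_0\sqrt K$. Then $\sum_{j=k}^Kh_j\ge D(K-k+1)^2/(2\bar uK^{3/2})$, and Lemma C.2 gives
$$F_{K+1}-F_*\le\frac{D\bar u}{\sqrt K}\left(1+\frac6K\sum_{k=1}^K\frac{\hat G_k^2}{u_k^2}\right).$$
We have $\hat G_k\le v_{k+1}\le(\bar v/\bar u)u_{k+1}$. The $K$ numbers $(u_{k+1}/u_k)^2$ are at least $1$ and have product at most $K$, so their sum is at most $2K$. Hence the error is at most $13D\bar v^2/(\bar u\sqrt K)$.

If $G\le g_0$, then $\bar v^2/\bar u=g_0\le\kappa G$. If $G>g_0$, then $\bar v^2/\bar u\le G\big(1\vee\Gamma/(\kappa\sqrt K)\big)\le\kappa G$. ∎

## C Theoretical Analysis

### C.1 Core Lemmas

The first two lemmas adapt Lemmas D.3 and D.6 of Liu and Zhou (2024), using observed subgradient norms in place of the $G_i$.

**Lemma C.1.** Let $g_{k,i}=\|\nabla f_{\sigma_k^i}(x_k^i)\|\vee\|\nabla f_{\sigma_k^i}(x_{k+1})\|$ and $\hat G_k=\frac1n\sum_ig_{k,i}$, so that $6\hat G_k^2\le M^2$. For all $u\in\operatorname{dom}\psi$,
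$$2h_k\big(F_{k+1}-F(u)\big)\le\|u-x_k\|^2-\|u-x_{k+1}\|^2+6\hat G_k^2h_k^2.\tag{8}$$

*Proof.* Let $B_i\ge0$ be the Bregman divergence of $f_{\sigma_k^i}$, and let $\zeta=\|x_{k+1}-x_k\|$. Lemma D.1 of Liu and Zhou (2024) states that
$$F_{k+1}-F(u)\le\frac{\|u-x_k\|^2-\|u-x_{k+1}\|^2-\zeta^2}{2h_k}+\frac1n\sum_{i=1}^n\big(B_i(x_{k+1},x_k^i)-B_i(u,x_k^i)\big).$$
By convexity,
$$B_i(x_{k+1},x_k^i)\le2g_{k,i}\|x_{k+1}-x_k^i\|\le2g_{k,i}\Big(\zeta+\eta_k\sum_{j<i}g_{k,j}\Big).$$
The average of these bounds is at most $2\hat G_k\zeta+h_k\hat G_k^2\le\zeta^2/(2h_k)+3h_k\hat G_k^2$. ∎

**Lemma C.2.** With $W_k=\sum_{j=k}^Kh_j$,
$$F_{K+1}-F_*\le\frac{D^2}{2W_1}+3\sum_{k=1}^K\frac{\hat G_k^2h_k^2}{W_k}.$$

*Proof.* We use the moving comparator of Zamani and Glineur (2023). Let $z_1=x_*$ and $z_{k+1}=z_k+\frac{h_k}{W_k}(x_{k+1}-z_k)$, so that $z_{K+1}=x_{K+1}$. Convexity and (8) give
$$F(z_{k+1})-F(z_k)\le\frac{\|z_k-x_k\|^2-\|z_k-x_{k+1}\|^2+6\hat G_k^2h_k^2}{2W_k}.$$
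For $k<K$, we have $z_{k+1}-x_{k+1}=\frac{W_{k+1}}{W_k}(z_k-x_{k+1})$. Hence $\|z_{k+1}-x_{k+1}\|^2/W_{k+1}\le\|z_k-x_{k+1}\|^2/W_k$, and summing over $k$ proves the claim. ∎

The next lemma removes the usual last-iterate logarithm without a decaying schedule.

**Lemma C.3.** Let $I$ be a run of $\mathrm{Block}(m,R)$ from $x_a$ to $x_b$, and let $\theta=\theta_I$.

1. (i) All stepsizes are positive, and $F_k\le F_j+2\theta$ for $a\le j\le k\le b$.
2. (ii) $R^2/3\le S_I\theta\le R^2$.
3. (iii) $2S_I(F_b-F(u))\le\Psi_I(u)$ for all $u\in\operatorname{dom}\psi$.
4. (iv) If $F_a-F_b\le t\theta$ with $t\ge0$, then $\Psi_I$ is $2R\sqrt{6+2t}$-Lipschitz.

*Proof.* Let $H=R/(M\sqrt m)$, so $\theta=M^2H$ and $mH\theta=R^2$. Let $\pi_k=F_k-\min_{a\le j\le k}F_j$. Within this proof, write $h_k=H-\pi_k/(2M^2)$ also for $k=b$.

(i) If $h_k>0$, then (8) with $u=x_k$ gives $\pi_{k+1}\le\pi_k+M^2h_k/2$. Thus $h_{k+1}\ge\frac34h_k$. Since $h_a=H$, all the $h_k$ are positive, which means $\pi_k<2\theta$.

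(ii) The upper bound follows from $h_k\le H$. For the lower bound, fix $s\in(0,H)$ and let $E_s=\{k:a\le k<b,\ h_{k+1}<s\}$. Consider a maximal interval $\{j,\dots,l\}$ in $E_s$. We have $h_j\ge s$. Also $\pi_{k+1}>0$ on the interval, so the running minimum is constant from $j$ to $l+1$. Hence, for $j\le k\le l$,
$$F_{k+1}-F_j=2M^2(h_j-h_{k+1})\ge2M^2(s-h_{k+1}).$$
Summing (8) over the interval with $u=x_j$ gives
$$4\sum_{k=j}^lh_k(s-h_{k+1})\le\sum_{k=j}^lh_k^2\le\frac43\sum_{k=j}^lh_kh_{k+1}.$$
Adding over all maximal intervals, we get $\sum_{k\in E_s}h_k(s-\frac43h_{k+1})\le0$. Now multiply by $s^{-3}$ and integrate over $(0,H)$. For $0<h\le H$,
$$\int_h^H\left(s-\tfrac43h\right)s^{-3}\,ds=\frac1{3h}-\frac1H+\frac{2h}{3H^2}\ge\frac1{3h}-\frac1H.$$
Therefore
$$\frac{S_I}{H}\ge\frac13\sum_{k=a}^{b-1}\frac{h_k}{h_{k+1}}\ge\frac m3.$$
The last step is the AM–GM inequality, since the ratios have product $H/h_b\ge1$.

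(iii) Sum (8) over the block and use $F_{k+1}\ge F_b-2\theta$. The error terms total at most $4S_I\theta+M^2HS_I\le5R^2$.

(iv) Part (iii) at $u=x_a$ gives $\|x_b-x_a\|^2\le6R^2+2S_It\theta\le(6+2t)R^2$. The gradient of $\Psi_I$ is $2(x_b-x_a)$. ∎

### C.2 Lemmas for the Lower Bound

The first lemma shows that a rule is penalized both for moving too slowly and for moving too far.

**Lemma C.4.** Let $a$ be an offset vector, $0\le\beta<\gamma$, and $T<N$. There is a $1$-Lipschitz convex $f$ with a minimizer of norm $D_a(\gamma)$ and the following property. The run on $f$ has error at least $\gamma-\beta$ after $T$ epochs whenever the coupled reference run satisfies one of these conditions:

- (i) $\ell_a(v_{T+1})\le\beta$;
- (ii) some $k\le T+1$ has $\ell_a(v_k)\le\beta$ and $\|v_k\|\ge D_a(\gamma)+(\gamma-\beta)\sqrt{T+1}$.

*Proof.* Let $L=T+1$, and define
$$\tau(v,w)=\frac{\|v_+\|-D_a(\gamma)}{\sqrt L}+\max_{i\le L}w[i]-\frac1L\sum_{i\le L}w[i]-\gamma,\qquad f=(-\ell_a)\vee(-\gamma)\vee\tau.$$
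The selected subgradient comes from the first active piece among these three. For $\tau$, it has the form $(\nu/\sqrt L,\ e_i-\mathbf 1_{[L]}/L)$, where $\nu$ is a subgradient of $\|v_+\|$ and $i$ is a maximizing index. Its squared norm is at most $1/L+(1-1/L)=1$, so $f$ is $1$-Lipschitz. The minimum $-\gamma$ is attained at the point with $v[i]=(\gamma-a[i])_+$ and all other coordinates zero.

We first show that $\tau$ is nondecreasing during the first $T$ epochs of the run on $f$. A step on $-\ell_a$ raises a coordinate of $v$, and a step on the constant piece does nothing. A step of size $h$ on $\tau$ lowers $\|v_+\|/\sqrt L$ by at most $h/L$ and preserves $\sum_iw[i]$. Some index in $[L]$ is never selected during the $T$ epochs. That coordinate of $w$ is always maximal, and the step raises it by $h/L$. This proves monotonicity.

Now let $k$ be the index in (ii), or $k=T+1$ in case (i). All reference iterates up to $k$ have $-\ell_a\ge-\beta>-\gamma$. Suppose one of them has $\tau\ge-\beta$, and take the first. Near every earlier iterate, $f=-\ell_a$, so the run on $f$ reaches this point. By monotonicity, $f(x_{T+1})\ge-\beta$. This covers case (ii). If no such iterate exists, we are in case (i), the runs agree throughout, and $f(x_{T+1})\ge-\ell_a(v_{T+1})\ge-\beta$. ∎

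The second lemma shows that fast progress forces overshooting.

**Lemma C.5.** Let $I$ be a set of $m$ indices with common offset $\alpha$, where $m$ is even. Let $0<t_1<\dots<t_{J+1}$ with $J\ge4T/m$. For $j\in[J]$, let $O_j$ be the event that some $k\le T+1$ in the reference run satisfies
$$\ell_a(v_k)\le\alpha+t_j\qquad\text{and}\qquad\sum_{i\in I}v_k[i]^2\ge mt_{j+1}^2/2.$$
If $\ell_a(v_{T+1})>\alpha+t_{J+1}$, then at least $J/2$ of the events $O_j$ occur.

*Proof.* Let $k_j$ be the last index with level at most $\alpha+t_j$. Then $1\le k_1\le\dots\le k_{J+1}\le T$. If $O_j$ fails, at least $m/2+1$ indices $i\in I$ have $v_{k_j}[i]\le t_{j+1}$. Each must be selected in one of the epochs $k_j,\dots,k_{j+1}$, because afterwards the level exceeds $\alpha+t_{j+1}$. Hence $k_{j+1}-k_j\ge m/2$. This can happen for at most $2T/m\le J/2$ values of $j$. ∎

### C.3 Lemmas for Algorithm 3

By (1) and Lemma C.3(iii), the set $\mathcal P$ contains $x_*$ and shrinks over time. Every $\Psi_I$ from a finished block is nonnegative on $\mathcal P$. In particular, $\hat D$ is nondecreasing and at most $D$.

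Fix a phase. We use the symbols $I,I',a,b,c$ of Algorithm 3 for a test of radius $R$, and write $\theta=\theta_I=\theta_{I'}$.

**Lemma C.6.** Let $\mu\ge1$ and $q\ge6$. Suppose $V(\mu)\le(q-16)R^2$ after the test, and let $u$ attain this minimum. Then
$$\|u-z\|^2\le\frac{qR^2}{\mu},\qquad F_b-F_c\le\frac32q\theta,\qquad\Psi_{I'}(u')\le5qR^2+4\sqrt q\,R\|u'-z\|\quad\text{for all }u'.$$
Consequently, every test that passes has $V(A^2)\ge V(1)>48R^2$.

*Proof.* The radii at least double, so the squared radii of the tests so far in this phase sum to at most $\frac43R^2$. Telescope over the blocks of the phase, and drop the nonnegative $\Psi$ terms of earlier tests. This gives
$$\mu\|u-z\|^2+\Psi_I(u)+\Psi_{I'}(u)\le V(\mu)+16R^2\le qR^2.$$
Each term on the left is nonnegative, and hence at most $qR^2$. This proves the first bound.

By (1), $2S_I(F_b-F_c)\le\Psi_I(u)\le qR^2$. Lemma C.3(ii) then gives the second bound. By Lemma C.3(iv), $\Psi_{I'}$ is $4\sqrt qR$-Lipschitz. The third bound follows from $\Psi_{I'}(u)\le qR^2$ and $\|u-z\|\le\sqrt qR$.

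For the last claim, take $\mu=1$ and $q=64$. If $V(1)\le48R^2$, the bounds exclude both (P1) and (P2). ∎

**Lemma C.7.** Let $\hat D_0$ be the value of $\hat D$ at the start of a phase. Then $\|z-x_1\|\le3\hat D_0$, and every test of the phase satisfies
$$R\le2(\hat D\vee A\hat D_0)\le2AD.\tag{9}$$
In particular, every phase is finite.

*Proof.* Let $\Phi(u)=(A^2+1)\|u-x_1\|^2-\|u-y\|^2$ be the function minimized by $z$. By strong convexity, throughout the phase,
$$\Phi(u)\ge\Phi(z)+A^2\|u-z\|^2\qquad\text{for all }u\in\mathcal P.\tag{10}$$
We prove the lemma by induction on $p$, together with the invariant
$$\Phi(z)\ge-12r^2\sum_{j<p}j^{-2}\ge-20r^2.\tag{11}$$
For $p=1$, we have $\Phi(z)=0$.

Assume (11). Let $u_0$ be the point of $\mathcal P$ nearest to $x_1$ at the start of the phase. By (10),
$$A^2\|u_0-z\|^2+\|u_0-y\|^2\le(A^2+21)\hat D_0^2\le4A^2\hat D_0^2.$$
So $\|z-x_1\|\le3\hat D_0$ and $\|y-x_1\|\le3A\hat D_0$.

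The first test has $R\le r$ and satisfies (9). Suppose a test of radius $R$ passes. Let $u$ be the point of the updated $\mathcal P$ nearest to $x_1$, and let $\hat D$ be the value used by the next test. Lemma C.6 gives
$$48R^2<V(1)\le\|u-z\|^2+\|u-y\|^2\le32(\hat D\vee A\hat D_0)^2.$$
The next radius is at most $2R\vee r$, so it satisfies (9). Since the radii at least double, the phase ends.

It remains to propagate (11). Before the first test, with $y$ in place of $x_c$, we have $V(A^2)=0$. A test of radius $R$ lowers $V(A^2)$ by at most $12R^2$, because $\mathcal P$ shrinks and both new functions $\Psi$ are nonnegative on it. Before every test except the first, Lemma C.6 and the radius update ensure $V(A^2)\ge12R^2$. So the phase ends with $V(A^2)\ge-12r^2/p^2$.

By (10), the final iterate $x_c$ of the phase satisfies, for all $u\in\mathcal P$,
$$(A^2+1)\|u-x_1\|^2-\|u-x_c\|^2\ge\Phi(z)+V(A^2)\ge\Phi(z)-12r^2/p^2.$$
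Since $A$ is nondecreasing in $p$, this proves (11) for the next phase. ∎

**Lemma C.8.** The number of epochs in phase $p$ is
$$O\left(2^p\left(A^4+\log\frac Dr+\frac{\log p}{\log A}\right)\right).$$

*Proof.* A test with $R\le2\hat D$ takes at most $32\cdot2^p$ epochs. By (9), any other test has $R\le2A\hat D_0$, and it takes at most $4\cdot2^p(R/\hat D_0)^4$ epochs. Since the radii at least double, these longer tests take $O(2^pA^4)$ epochs in total. It remains to count the tests.

By (9), there are $O(\log(AD/r))$ tests with $R\ge r$. Only one test fails. Call a passing test with $R<r$ **slow** if it ends with $V(A^2)\le(A-16)R^2$, and **fast** otherwise.

A fast test either brings the radius to at least $r$ or multiplies it by at least $\sqrt{(A-16)/12}\ge A^{1/6}$. The first radius is $r/p$, so there are at most $1+6\log p/\log A$ fast tests.

For a slow test, Lemma C.6 applies with $\mu=A^2$ and $q=A$. If the test satisfies (P2), then $320Rr<\Psi_{I'}(z)\le5AR^2$. Hence $r/A<R<r$, and there are $O(\log A)$ such tests.

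Finally, consider two slow tests $i<j$ that satisfy (P1), with radii $R_i<R_j<r$. All tests up to $j$ have $m=2^p$ and $\theta=\epsilon_pR$, where $\epsilon_p=M2^{-p/2}$. By Lemma C.3(i), the objective rises by at most $8\epsilon_pR_j$ between the end of test $i$ and the middle of test $j$. By (P1), it then falls by more than $96\epsilon_pR_j$. So, after test $j$,
$$F_{c_i}-F_{\min}\ge88\epsilon_pR_j.$$

Let $u$ attain $V(A^2)$ after test $j$. Lemma C.6 for test $j$ gives $\|u-z\|\le R_j/\sqrt A$. Let $I_i'$ be the second block of test $i$. Lemma C.3(ii) gives $S_{I_i'}\ge R_i/(3\epsilon_p)$. Using $u\in\mathcal P$ for the lower bound and Lemma C.6 for test $i$ for the upper bound, we get
$$58R_iR_j\le2S_{I_i'}(F_{c_i}-F_{\min})\le\Psi_{I_i'}(u)\le5AR_i^2+4R_iR_j.$$
Thus $R_j\le AR_i$, and there are $O(\log A)$ slow tests satisfying (P1). Adding the counts completes the proof. ∎
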